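\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{The optimal rate of boundary stabilization for 1-D inhomogeneous quasilinear strictly hyperbolic systems with sonic points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local exponential stabilization in $H^s$, for integers $s\ge2$, of $n\times n$ strictly hyperbolic quasilinear systems with source terms, controlled from one end of an interval. The speeds may vanish and change sign. We only ask that a speed which vanishes at an endpoint does so for all small states. We determine the supremum $\omega_s$ of the attainable decay rates: every positive rate below $\omega_s$ is produced by a linear integral feedback with a smooth kernel, and no control produces a rate above $\omega_s$. If the zeros of the speeds are simple and interior, and one family travels away from the control on the whole interval, then for generic sources $\omega_s$ is given by an explicit formula at the sonic points. As an application, we stabilize from upstream every smooth Saint-Venant flow that passes from subcritical to supercritical through one nondegenerate critical point.
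\end{abstract}

\section{Introduction and Main Results}\label{sec1}

Let $s\ge2$ be an integer. We are concerned with the $n\times n$ system
\begin{equation}\label{sys}
u_t+A(x,u)u_x=F(x,u),\qquad t\ge0,\quad 0\le x\le1,
\end{equation}
near $u=0$. We assume that $A$, $F$ and $\partial F/\partial u$ are of class $C^s$, that $F(x,0)=0$, and that
\begin{equation}\label{strict}
A(x,0)=\Lambda(x)=\operatorname{diag}(\Lambda_1(x),\dots,\Lambda_n(x)),\qquad \Lambda_1<\dots<\Lambda_n\ \text{ on }[0,1].
\end{equation}
Put $\Sigma(x)=(f_{ij}(x))=\frac{\partial F}{\partial u}(x,0)$. For small $u$, the matrix $A(x,u)$ has simple real eigenvalues $a_i(x,u)$, with $a_i(x,0)=\Lambda_i(x)$.

\emph{No sign is imposed on the speeds.} A zero of some $\Lambda_i$ is called a \emph{sonic point}. It is \emph{accelerating} if $\Lambda_i'>0$ there, and \emph{decelerating} if $\Lambda_i'<0$. So that the number of boundary conditions does not depend on the state, we require:
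\begin{equation}\label{ends}
\text{if }e\in\{0,1\}\text{ and }\Lambda_i(e)=0,\text{ then }a_i(e,u)=0\text{ for all small }u.
\end{equation}
This is no restriction when the sonic points are interior.

Let $\ell$ be the number of $i$ with $\Lambda_i(0)\le0$, and $m$ the number of $i$ with $\Lambda_i(1)<0$. Write $u_-=(u_1,\dots,u_\ell)$ and $u_+=(u_{\ell+1},\dots,u_n)$. The boundary and initial conditions are
\begin{align}
x=0:&\quad u_+=G(u_-),\label{bc0}\\
x=1:&\quad (u_1,\dots,u_m)=H(t),\label{bc1}\\
t=0:&\quad u=\phi,\label{ic}
\end{align}
where $G\in C^s$, $G(0)=0$, and $H$ is the control. We write $\|\cdot\|_j$ for the norm of $H^j=H^j(0,1)^n$. Unless stated otherwise, a solution is continuous in time with values in $H^s$. Compatibility conditions are those of orders $0,\dots,s-1$; they are written out in \S\ref{sec3}.

\medskip
\noindent\textbf{Problem.} For which $\lambda>0$ can $H$ be chosen, preferably as a linear feedback, so that
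\begin{equation}\label{decay}
\|u(t)\|_s\le c\,e^{-\lambda t}\|\phi\|_s,\qquad t\ge0,
\end{equation}
for all small $\phi$ that are compatible at $(t,x)=(0,0)$?
\medskip

Earlier work falls into three groups. In the first, no speed vanishes. Dissipative boundary conditions were obtained by characteristics \cite{Li} and by Lyapunov functions \cite{CBA}. Backstepping handles arbitrary sources. After the $2\times2$ case \cite{CVKB}, Hu, Vazquez, Di Meglio and Krstic \cite{HVDK} proved that for $s=2$ every $\lambda>0$ is attainable. Their theorem is our starting point. Later results reach zero in finite time, for linear systems \cite{CHO} and for homogeneous quasilinear systems \cite{CN}; see also the survey \cite{HO}. They keep the assumption of nonvanishing speeds, which excludes transonic and transcritical flows.

The second group allows speeds that are identically zero. Yong \cite{Yong} treated linear systems with a dissipative structure, and Wang and Yao treated partially dissipative quasilinear systems (see the account in \cite{WY}). Backstepping designs for linear systems in $L^2$ are given in \cite{AVKK,WY}, and \cite{AVKK} also exhibits obstructions. Controllability with a vanishing speed was obtained in \cite{Gugat,CGW} by moving the state away from the critical one, which does not give an estimate such as \eqref{decay}.

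The third group studies sonic points without control: scalar fronts \cite{DR}, roll waves \cite{JNRYZ,RZ} and nozzle flows \cite{OS}. It is known from \cite{DR,JNRYZ,RZ} that a sonic point creates a stability threshold which depends on the regularity.

We solve the Problem for all systems satisfying \eqref{strict} and \eqref{ends}, except at one borderline value of $\lambda$. The answer involves two obstructions. The first is the number
\begin{equation}\label{sigma}
\sigma_s=\min\Big\{\big(s-\tfrac12\big)\Lambda_i'(x)-f_{ii}(x)\ :\ 1\le i\le n,\ \Lambda_i(x)=0\Big\}.
\end{equation}
For the second, let $Q=G'(0)$ and
\begin{gather*}
\cA p=-\Lambda p'+\Sigma p,\qquad B_0p=p_+(0)-Qp_-(0),\qquad B_1p=(p_1(1),\dots,p_m(1)),\\
\cD=\{p\in H^s:\ \cA p\in H^s,\ B_0p=0\}.
\end{gather*}
We give $\cD$ the graph norm, and complexify spaces in spectral arguments. Call $\mu\in\C$ an \emph{uncontrollable mode} if $(\mu-\cA)\cD$ is not dense in $H^s$. Set
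\begin{equation}\label{omega}
\omega_s=\min\big\{\sigma_s,\ \inf\{-\re\mu:\ \mu\text{ is an uncontrollable mode}\}\big\}.
\end{equation}
A minimum or infimum over the empty set is $+\infty$.

\begin{thm}\label{main}
Under the above assumptions, the following statements hold.
\begin{enumerate}
\item[(i)] Let $0<\lambda<\omega_s$. There are $K\in C_c^\infty((0,1);\R^{m\times n})$ and $\delta,c>0$ with the following property. Take
\begin{equation}\label{fb}
H(t)=\cB u(t):=\int_0^1K(x)u(t,x)\,dx.
\end{equation}
If $\|\phi\|_s\le\delta$ and $\phi$ is compatible at $(0,0)$ and $(0,1)$, then \eqref{sys}, \eqref{bc0}--\eqref{ic} has a unique solution on $[0,\infty)$, and it satisfies \eqref{decay}. Compatibility at $(0,1)$ is not needed if one adds to \eqref{fb} the term $d(t)$ of \eqref{d}, which depends on $\phi$ and vanishes for $t\ge1$.
\item[(ii)] Let $\lambda>\omega_s$. For all $\delta,c>0$ there is $\phi$, compatible at $(0,0)$ and with $\|\phi\|_s\le\delta$, such that no solution of \eqref{sys}, \eqref{bc0}, \eqref{ic} on $[0,\infty)$ satisfies \eqref{decay}, whatever the control.
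\end{enumerate}
In particular, \eqref{decay} is attainable for some $\lambda>0$ if and only if $\omega_s>0$.
\end{thm}

The second theorem computes $\omega_s$. To each simple interior zero $x_*$ of a speed $\Lambda_k$ we attach in \S\ref{sec51} vectors $\Delta_0,\dots,\Delta_{s-1}\in\R^{n-1}$. They are given by a finite recursion on the Taylor coefficients of $\Lambda$ and $\Sigma$ at $x_*$. The first is $\Delta_0=(f_{ki}(x_*))_{i\ne k}$.

\begin{thm}\label{explicit}
Assume that all zeros of the speeds are simple and lie in $(0,1)$.
\begin{enumerate}
\item[(i)] If there is no accelerating sonic point, then $\omega_s=\sigma_s$. In particular, $\omega_s=+\infty$ if there is no sonic point.
\item[(ii)] Fix $\Lambda$ and $Q$, with $\Lambda_1<0$ on $[0,1]$. Then $\omega_s=\sigma_s$ for all $\Sigma$ in a dense $G_\delta$ subset of $C^s([0,1];\R^{n\times n})$. The same holds with $C^\infty$ in place of $C^s$.
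\item[(iii)] Suppose that $\ell=n$ and that there is exactly one sonic point $x_*$. If $\Delta_0,\dots,\Delta_{s-1}$ are all nonzero, then $\omega_s=\sigma_s$. Otherwise $\omega_s=j\Lambda_n'(x_*)-f_{nn}(x_*)$, where $j$ is the first index with $\Delta_j=0$.
\end{enumerate}
\end{thm}

Case (iii) describes a supersonic outflow. An example is the Saint-Venant system with a smooth bottom $\mathsf Z$ and a friction coefficient $C_f\ge0$:
\begin{equation}\label{SV}
\mathsf H_t+(\mathsf H\mathsf V)_x=0,\qquad
\mathsf V_t+\mathsf V\mathsf V_x+g\mathsf H_x=-g\mathsf Z'-C_f\frac{\mathsf V|\mathsf V|}{\mathsf H}.
\end{equation}

\begin{cor}\label{corSV}
Let $(\mathsf H^*,\mathsf V^*)$ be a smooth steady state with $\mathsf H^*>0>\mathsf V^*$. Suppose that $\mathsf V^*+\sqrt{g\mathsf H^*}$ vanishes only at $x_*\in(0,1)$, with derivative $\alpha>0$ there. Control $\mathsf V-2\sqrt{g\mathsf H}$ at the upstream end $x=1$. Then $\omega_2\ge2\alpha$, so the flow is locally exponentially stabilizable in $H^2$. If $C_f=0$, then
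\[
\omega_2=\begin{cases}
\frac54\sqrt{3g|\mathsf Z''(x_*)|}&\text{if }(\mathsf V^*)''(x_*)\ne0,\\[2pt]
\sqrt{3g|\mathsf Z''(x_*)|}&\text{if }(\mathsf V^*)''(x_*)=0.
\end{cases}
\]
\end{cor}

\begin{rem}
The setting of \cite{HVDK} is $s=2$ with no sonic point; we ask slightly more regularity of $F$. There a single kernel gives all rates. This also follows from Proposition \ref{principle} below, since the linear backstepping loop vanishes in finite time and so has no eigenvalue. In general our kernel depends on $\lambda$ and is not in closed form. We do not decide whether $\lambda=\omega_s$ is attained.
\end{rem}

\begin{rem}
With sonic points, stabilizability of the linearized system in $L^2$ is neither necessary nor sufficient for \eqref{decay}; see Remark \ref{L2}. Regularity can also raise the rate. In case (ii), if the coefficients are smooth and all sonic points are accelerating, then for generic $\Sigma$ every $\lambda$ is attainable once $s$ is large enough.
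\end{rem}

Two ingredients of the proof are borrowed. The Lyapunov function is a damping estimate with a compensator of Kawashima type and weights of Goodman type, as used for balance laws in \cite{FR,RZ}. Moving finitely many eigenvalues under a Hautus condition is classical \cite{Tri}. At a sonic point, however, the relevant eigenfunctionals can be singular distributions, and a feedback built from them would lose derivatives in \eqref{sys}. We replace them by smooth kernels in \S\ref{sec23}.

The linear system is treated in \S\ref{sec2}. The control for the nonlinear system is set up in \S\ref{sec3}. Theorem \ref{main} is proved in \S\ref{sec4}, and Theorem \ref{explicit} and Corollary \ref{corSV} in \S\ref{sec5}. Two appendices establish well-posedness. Neither they nor \S\ref{sec3} use the results of \S\ref{sec2}.

\section{Preliminaries: the Linear System}\label{sec2}

The linearized problem is
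\begin{equation}\label{lin}
u_t=\cA u,\qquad B_0u=0,\qquad B_1u=H.
\end{equation}
We write $Ju=(u,\partial_xu,\dots,\partial_x^{s-1}u)$ and recall that, for every $\varepsilon>0$,
\begin{equation}\label{interp}
\|Ju\|_{L^\infty}\le\varepsilon\|u\|_s+C_\varepsilon\|u\|_0 .
\end{equation}
At an endpoint, the subscripts ``in'' and ``out'' select the components whose speed points strictly into, or strictly out of, the interval.

\subsection{A Lyapunov function up to lower order terms}

\begin{proposition}\label{lyap}
For every real $\sigma<\sigma_s$ there is a quadratic form $V$, equivalent to $\|\cdot\|_s^2$, such that each solution of \eqref{lin} on $[0,T]$ has $H\in H^s(0,T)$ and
\begin{equation}\label{Vdot}
\dot V\le-2\sigma V+C\big(\|u\|_0^2+|H^{(s)}|^2\big).
\end{equation}
This is also true with $s$ replaced by $1$.
\end{proposition}

\begin{proof}
Let $q=\partial_x^su$. Then
\[
q_t+(\Lambda q)_x=\big(\Sigma-(s-1)\Lambda'\big)q+O(|Ju|),\qquad (\partial_x^{s-1}u)_t=-\Lambda q+O(|Ju|).
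\]
Put $N_{ii}=0$ and $N_{ij}=f_{ij}/(\Lambda_j-\Lambda_i)$ for $i\ne j$, so that $\Sigma+\Lambda N-N\Lambda=\operatorname{diag}(f_{ii})$. The function $v=q+N\partial_x^{s-1}u$ satisfies
\begin{equation}\label{veq}
\partial_tv_i+\partial_x(\Lambda_iv_i)=\big(f_{ii}-(s-1)\Lambda_i'\big)v_i+O(|Ju|).
\end{equation}

By Lemma \ref{transport}, $\Lambda q\in C([0,1];L^2(0,T))$. Hence both sides of $\partial_t^su=\cA^su$ are continuous in $x$ with values in distributions on $(0,T)$, and the identity holds at $x=0$ and $x=1$. Thus $H\in H^s(0,T)$. Since $\cA^su=(-\Lambda)^sq+O(|Ju|)$, differentiating the boundary conditions $s$ times gives
\begin{equation}\label{vbc}
\begin{aligned}
x=0:&\quad |v_{\rm in}|\le C(|v_{\rm out}|+|Ju|),\\
x=1:&\quad |v_{\rm in}|\le C(|H^{(s)}|+|Ju|).
\end{aligned}
\end{equation}

Let $\sigma<\sigma'<\sigma_s$ and $\varrho_i=(s-\frac12)\Lambda_i'-f_{ii}$. We have $\varrho_i>\sigma'$ wherever $\Lambda_i=0$. By compactness there is $\kappa>0$ with $\kappa\Lambda_i^2+2\varrho_i\ge2\sigma'$ on $[0,1]$ for all $i$. Define
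\begin{equation}\label{V}
V=\sum_i\int_0^1\pi_iv_i^2\,dx+\|u\|_0^2,\qquad \pi_i(x)=\beta_i\exp\Big(-\kappa\int_0^x\Lambda_i\Big),
\end{equation}
where $\beta_i=\beta$ for $i\le\ell$ and $\beta_i=1$ for $i>\ell$. By \eqref{interp}, $V$ is equivalent to $\|u\|_s^2$. Lemma \ref{transport} gives $\dot V=I+II+III$, where
\[
I=-\sum_i\big[\pi_i\Lambda_iv_i^2\big]_0^1,\qquad
II=-\sum_i\int_0^1\pi_i(\kappa\Lambda_i^2+2\varrho_i)v_i^2\,dx,
\]
and $|III|\le C\|u\|_s\|u\|_{s-1}$. For large $\beta$, \eqref{vbc} yields
\begin{equation}\label{Ibound}
I\le-c_0\big(|v_{\rm out}(t,0)|^2+|v_{\rm out}(t,1)|^2\big)+C\big(\|Ju\|_{L^\infty}^2+|H^{(s)}|^2\big)
\end{equation}
with $c_0>0$. Also $II\le-2\sigma'V+C\|u\|_0^2$. By \eqref{interp}, the terms $III$ and $C\|Ju\|^2_{L^\infty}$ together are at most $2(\sigma'-\sigma)V+C\|u\|_0^2$. This proves \eqref{Vdot}. The assumption $s\ge2$ was not used.
\end{proof}

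\subsection{The closed-loop semigroup}

Let $\cB$ be given by \eqref{fb} with any $K\in L^2$, and put
\[
X_K=\{p\in H^s:\ B_0\cA^jp=0,\ (B_1-\cB)\cA^jp=0\ \text{ for }0\le j<s\}.
\]
By Theorem \ref{wp} and linearity, \eqref{lin} with $H=\cB u$ defines a strongly continuous semigroup $S_K(t)$ on $X_K$. Its generator $\cA_K$ is a restriction of $\cA$. The choice $K=0$ gives $X_0$ and $\cA_0$.

\begin{proposition}\label{quasi}
Let $\lambda<\sigma_s$. The spectrum of $\cA_K$ in $\{\re\mu\ge-\lambda\}$ is a finite set of eigenvalues, and its spectral projection has finite rank. If this set is empty, then $\|S_K(t)\|\le Ce^{-\lambda_1t}$ for some $\lambda_1>\lambda$.
\end{proposition}

\begin{proof}
We have $H^{(s)}=\cB\cA^su$. Since $L^2$ is dense in the dual of $H^s$,
\begin{equation}\label{Bcompact}
|\cB\cA^sp|\le\varepsilon\|p\|_s+C_\varepsilon\|p\|_0 .
\end{equation}
Proposition \ref{lyap} therefore gives, for every $\sigma<\sigma_s$,
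\begin{equation}\label{damp}
\|u(t)\|_s^2\le Ce^{-2\sigma t}\|\phi\|_s^2+C\int_0^te^{-2\sigma(t-\tau)}\|u(\tau)\|_0^2\,d\tau .
\end{equation}
For fixed $t$, the map $\phi\mapsto u$ is compact from $X_K$ to $L^2((0,t)\times(0,1))$. It thus has arbitrarily small norm on suitable closed subspaces of finite codimension. So the essential norm of $S_K(t)$ is at most $Ce^{-\sigma t}$, and the essential growth bound is at most $-\sigma_s$.

We conclude with \cite[Corollary IV.2.11]{EN}. It states that the growth bound is the maximum of the essential growth bound and the spectral bound. It also states that, for $r$ above the essential growth bound, the spectrum in $\{\re\mu\ge r\}$ is finite and has a spectral projection of finite rank.
\end{proof}

The incoming speeds are nonzero, and $\cA^jp=(-\Lambda)^jp^{(j)}$ up to lower derivatives. Choosing the derivatives of $p$ at the endpoints one after another, we see that
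\begin{equation}\label{onto}
p\mapsto(B_0\cA^jp,\,B_1\cA^jp)_{0\le j\le s}\quad\text{is onto, already on polynomials.}
\end{equation}

\begin{lemma}\label{resolvent}
Let $\re\mu>-\sigma_s$.
\begin{enumerate}
\item[(a)] $(\mu-\cA)\cD$ is closed and has finite codimension in $H^s$.
\item[(b)] If $\mu$ is not in the spectrum of $\cA_0$, then $(\mu-\cA,B_1):\cD\to H^s\times\C^m$ is onto.
\item[(c)] If $\mu$ is real and large, the only $p\in H^1$ with $\cA p=\mu p$, $B_0p=0$ and $B_1p=0$ is $p=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Proposition \ref{quasi}, the range of $\mu-\cA_0$ has finite codimension in $X_0$, hence in $H^s$. It is contained in $(\mu-\cA)\cD$. The range of a bounded operator is closed if it has finite codimension.

(b) Given $(f,h)$, use \eqref{onto} to find a polynomial $p_0$ with $B_0p_0=0$, $B_1p_0=h$ and $f_0:=f-(\mu-\cA)p_0\in X_0$. Take $p=p_0+(\mu-\cA_0)^{-1}f_0$.

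(c) Apply Proposition \ref{lyap} with $s=1$ to $e^{\mu t}p$. It gives $2\mu V\le CV$, with $C$ independent of $\mu$.
\end{proof}

\subsection{Construction of the kernel}\label{sec23}

\begin{thm}\label{design}
If $\lambda<\omega_s$, there is $K\in C_c^\infty((0,1);\R^{m\times n})$ such that $\cA_K$ has no eigenvalue with $\re\mu\ge-\lambda$.
\end{thm}

\begin{proof}
Fix a large real $\mu_0$. By Lemma \ref{resolvent}, the problem $(\mu_0-\cA)p=f$, $B_1p=h$ has a unique solution $p=Rf+Dh$ in $\cD$, and $R$, $D$ are bounded. On $X_0$ we have $R=(\mu_0-\cA_0)^{-1}$. For $j<s$, the function $\cA^jR^sf$ is a linear combination of $Rf,\dots,R^sf$. Hence $R^s$ maps $H^s$ into $X_0$.

\emph{Step 1: a finite-dimensional system.} Let $\Pi$ be the spectral projection of $\cA_0$ for $\{\re\mu\ge-\lambda\}$. It is real and has finite rank. Put
\[
M=\cA_0|_{\Pi X_0},\qquad \cY=\Pi R^s,\qquad M_1=(\mu_0-M)\cY D.
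\]
If $p\in\cD$, $f=(\mu-\cA)p$ and $h=B_1p$, then
\begin{equation}\label{identity}
p=Rf+(\mu_0-\mu)Rp+Dh.
\end{equation}
Since $\cY R=(\mu_0-M)^{-1}\cY$, it follows that
\begin{equation}\label{finite}
(\mu-M)\cY p=\cY f+M_1h.
\end{equation}
Suppose that a nonzero linear form $\eta$ satisfies $\eta M=\mu\eta$ and $\eta M_1=0$. Then $\eta\cY$ is nonzero on $\Pi X_0$, and it annihilates $(\mu-\cA)\cD$ by \eqref{finite}. So $\mu$ is an uncontrollable mode with $\re\mu\ge-\lambda$, contrary to $\lambda<\omega_s$. By the Hautus test and pole placement, there is a real $M_2$ such that all eigenvalues of $M+M_1M_2$ have real part less than $-\lambda$.

\emph{Step 2: a bound that is uniform in $\mu$.} We claim that if $p\in\cD$, $\cA p=\mu p$, $\re\mu\ge-\lambda$ and $h=B_1p$, then
\begin{equation}\label{uniform}
\|R^sp\|_s\le C(|\cY p|+|h|).
\end{equation}
Apply \eqref{Vdot}, with $\lambda<\sigma<\sigma_s$, to the real and imaginary parts of $e^{\mu t}p$ and add. This gives $\|p\|_s\le C(\|p\|_0+|\mu|^s|h|)$. Moreover $|\mu|^s\|p\|_0=\|\cA^sp\|_0\le C\|p\|_s$. Thus $\|p\|_s\le C|\mu|^s|h|$ for large $|\mu|$. Iterating \eqref{identity}, we get
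\[
R^sp=(\mu_0-\mu)^{-s}p-\sum_{j=0}^{s-1}(\mu_0-\mu)^{j-s}R^jDh,
\]
and \eqref{uniform} follows for large $|\mu|$.

The remaining $\mu$ lie in a compact set. By \eqref{identity},
\[
\big(I-(\mu_0-\mu)R\big)(I-\Pi)R^sp=(I-\Pi)R^sDh.
\]
On $\ker\Pi$, the operator $I-(\mu_0-\mu)R$ has the inverse $I+(\mu_0-\mu)(\mu-\cA_0)^{-1}$, which is uniformly bounded on that compact set. This proves \eqref{uniform}.

\emph{Step 3: a smooth kernel.} The map $(\mu_0-\cA)^s:X_0\to L^2$ is injective. To see this, let $W$ be in its kernel and apply Lemma \ref{resolvent}(c) to $(\mu_0-\cA)^jW$ for $j=s-1,\dots,0$. By the Hahn--Banach theorem, the forms $W\mapsto\int_0^1k\cdot(\mu_0-\cA)^sW$ with $k\in C_c^\infty$ are therefore dense in the dual of the Hilbert space $X_0$. Given $\varepsilon>0$, choose a real $K\in C_c^\infty$ with
\[
|\cB(\mu_0-\cA)^sW-M_2\Pi W|\le\varepsilon\|W\|_s\qquad(W\in X_0).
\]

Let $\cA_Kp=\mu p$ with $\re\mu\ge-\lambda$, and put $W=R^sp$. Then $p=(\mu_0-\cA)^sW$, so
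\[
h=\cB p=M_2\cY p+e,\qquad |e|\le\varepsilon\|W\|_s .
\]
By \eqref{finite}, $(\mu-M-M_1M_2)\cY p=M_1e$. Hence $|\cY p|+|h|\le C|e|$. Now \eqref{uniform} gives $\|W\|_s\le C\varepsilon\|W\|_s$, with $C$ independent of $\mu$ and $K$. For small $\varepsilon$ we obtain $W=0$, and so $p=0$.
\end{proof}

\section{Boundary Control for the Nonlinear System}\label{sec3}

Write $F(x,u)=\widetilde\Sigma(x,u)u$, where $\widetilde\Sigma(x,u)=\int_0^1\frac{\partial F}{\partial u}(x,\theta u)\,d\theta$ is of class $C^s$. Let $L(x,u)$ be a $C^s$ matrix with $LA=\operatorname{diag}(a_i)L$ and $L(x,0)=I$. Denote the columns of $L^{-1}$ by $r_i$.

Let $u$ be a small solution of \eqref{sys} and $q=\partial_x^su$. The chain rule gives
\begin{align}
\partial_x^{s-1}(Au_x-F)&=Aq+\Phi(x,Ju),\label{Phi}\\
\partial_t^ju=U_j[u]&:=(-A)^j\partial_x^ju+\Psi_j(x,u,\dots,\partial_x^{j-1}u),\quad 1\le j\le s.\label{U}
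\end{align}
Here $\Phi$ and $\Psi_j$ are polynomials in the entries of $Ju$, without constant term, whose coefficients are $C^1$ functions of $(x,u)$. We put $U_0[u]=u$. The function $w=L(x,u)q$ solves
\begin{equation}\label{weq}
w_t+(\operatorname{diag}(a_i)w)_x=-L\,\partial_x\Phi+\big(\partial_tL+(\partial_xL)A\big)q,
\end{equation}
where all derivatives are total derivatives. The right side belongs to $C([0,T];L^2)$.

By \eqref{ends}, Lemma \ref{transport} applies to each $w_i$. So $Aq\in C([0,1];L^2(0,T))$ and, as in \S\ref{sec2}, \eqref{U} holds on both boundary lines. With $b(u)=u_+-G(u_-)$, we obtain
\begin{equation}\label{bdiff}
\frac{d^s}{dt^s}b(u(t,0))=b'(u)(-A)^sq+\Theta(Ju),\qquad \frac{d^s}{dt^s}B_1u=B_1U_s[u],
\end{equation}
where $\Theta$ is continuous and $|\Theta(Ju)|\le C|Ju|$.

In the sum $(-A)^sq=\sum_i(-a_i)^sw_ir_i$, a family whose speed vanishes at the endpoint contributes nothing there. Moreover $r_i$ differs from the $i$-th coordinate vector by $O(|u|)$. Hence \eqref{bdiff} can be solved for $w_{\rm in}$, and \eqref{bc0}--\eqref{bc1} imply
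\begin{equation}\label{wbc}
\begin{aligned}
x=0:&\quad |w_{\rm in}|\le C(|w_{\rm out}|+|Ju|),\\
x=1:&\quad |w_{\rm in}|\le C(|u|\,|w_{\rm out}|+|Ju|+|H^{(s)}|).
\end{aligned}
\end{equation}

We use the control
\begin{equation}\label{control}
H(t)=\cB u(t)+d(t).
\end{equation}
For $j<s$, let $\Gamma_j^0(\phi)$ be the value of $\frac{d^j}{dt^j}b(u(t,0))$ at $t=0$, computed from \eqref{U}. Let $\Gamma_j^1(\phi)=(B_1-\cB)U_j[\phi]$. The compatibility conditions at $(0,0)$ and at $(0,1)$ are, respectively,
\begin{equation}\label{compat}
\Gamma_j^0(\phi)=0,\qquad \Gamma_j^1(\phi)=d^{(j)}(0),\qquad 0\le j<s.
\end{equation}
The maps $\Gamma_j^0$ and $\Gamma_j^1$ are $C^1$ near $0$ in $C^{s-1}([0,1])$. They vanish at $0$, with differentials $B_0\cA^j$ and $(B_1-\cB)\cA^j$.

Fix a smooth $\chi$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, and take
\begin{equation}\label{d}
d(t)=\chi(t)\sum_{j<s}\Gamma_j^1(\phi)\frac{t^j}{j!}.
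\end{equation}
Then the conditions at $(0,1)$ hold and $\|d\|_{C^s}\le C\|\phi\|_s$. If $\phi$ is compatible with \eqref{fb}, then $d=0$. This is a variant of the dynamic extension of \cite{CVKB,HVDK}.

\section{Proof of Theorem \ref{main}}\label{sec4}

\subsection{The nonlinear Lyapunov estimate}

\begin{proposition}\label{nldamp}
Let $K\in L^2$ and $\sigma<\sigma_s$. There are $\rho,C>0$, independent of $T$, such that \eqref{damp} holds on $[0,T]$ for every solution of \eqref{sys}, \eqref{bc0}--\eqref{ic}, \eqref{fb} with $\sup_{[0,T]}\|u(t)\|_s\le\rho$.
\end{proposition}

\begin{proof}
Here $o(1)$ denotes quantities that tend to zero with $\rho$. We have
\[
\|A(\cdot,u)-\Lambda\|_s+\|\widetilde\Sigma(\cdot,u)-\Sigma\|_s=o(1).
\]
Since $s\ge2$, we also have $\|\partial_x^jf\,\partial_x^{s+1-j}g\|_0\le C\|f\|_s\|g\|_s$ for $1\le j\le s$. Leibniz's rule applied to \eqref{Phi} then shows that
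\[
-\partial_x\Phi=\big(\Sigma-(s-1)\Lambda'\big)q+\mathcal R,\qquad \|\mathcal R\|_0\le C\|u\|_{s-1}+o(1)\|u\|_s .
\]
The functions $L-I$, $\partial_tL$, $\partial_xL$, $a_i-\Lambda_i$ and $\partial_x(a_i-\Lambda_i)$ are $o(1)$ in $L^\infty$.

Put $v=w+N\partial_x^{s-1}u$, with $N$ as in Proposition \ref{lyap}. From \eqref{weq} and $(\partial_x^{s-1}u)_t=-Aq-\Phi$, we get
\[
\partial_tv_i+\partial_x(a_iv_i)=\big(f_{ii}-(s-1)\Lambda_i'\big)v_i+\widetilde{\mathcal R}_i,
\]
where $\widetilde{\mathcal R}$ obeys the same bound as $\mathcal R$.

Define $V$ by \eqref{V}, with this $v$ and with $\sigma<\sigma'<\sigma_s$. The constants $\kappa$ and $\beta$ are fixed before $\rho$. For small $\rho$, $V$ is equivalent to $\|u\|_s^2$. By Lemma \ref{transport}, the interior terms of $\dot V$ are at most
\[
-2\sigma'V+C\|u\|_s\|u\|_{s-1}+o(1)\|u\|_s^2 .
\]
By \eqref{wbc}, the boundary terms satisfy \eqref{Ibound} with a smaller $c_0$: the only new term is $o(1)|v_{\rm out}(t,1)|^2$, and it is absorbed. Finally,
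\[
|H^{(s)}|=|\cB U_s[u]|\le|\cB\cA^su|+o(1)\|u\|_s .
\]
Using \eqref{interp} and \eqref{Bcompact}, we obtain $\dot V\le-2\sigma V+C\|u\|_0^2$ for small $\rho$. Integration gives \eqref{damp}.
\end{proof}

\subsection{Exponential decay}

\begin{lemma}\label{limit}
Let $\varepsilon_\nu\to0^+$, and let $u^\nu$ solve \eqref{sys}, \eqref{bc0} on $[0,T]$ with $\|u^\nu(t)\|_s\le C\varepsilon_\nu$. Along a subsequence, $u^\nu/\varepsilon_\nu$ converges in $C([0,T];C^{s-1})$, and weakly in $H^s$ for each $t$. The limit $y$ is a $C^1$ solution of $y_t=\cA y$, $B_0y=0$.
\end{lemma}

\begin{proof}
By \eqref{sys}, $u^\nu_t/\varepsilon_\nu$ is bounded in $H^{s-1}$. The embedding $H^s\subset C^{s-1}$ is compact, so \eqref{interp} and Ascoli's theorem give the convergence. Since $s\ge2$, we can divide \eqref{sys} and \eqref{bc0} by $\varepsilon_\nu$ and pass to the limit uniformly.
\end{proof}

\begin{proposition}\label{principle}
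Let $K\in L^2$ and $0<\lambda<\sigma_s$. If $\cA_K$ has no eigenvalue with $\re\mu\ge-\lambda$, then the conclusions of Theorem \ref{main}(i) hold for this $K$.
\end{proposition}

\begin{proof}
Iterating Theorem \ref{wp}, we see that for each fixed $T$, sufficiently small data give a unique solution on $[0,T]$ with $\|u(t)\|_s\le C_T\|\phi\|_s$. Restarting at $t=1$, we may assume $d=0$.

By Proposition \ref{quasi}, there are $\lambda<\lambda_1<\sigma<\sigma_s$ with $\|S_K(t)\|\le C_1e^{-\lambda_1t}$. Let $C$ be the constant of Proposition \ref{nldamp}. Fix $T$ so large that
\begin{equation}\label{T}
Ce^{-2\sigma T}+CC_1^2\int_0^Te^{-2\sigma(T-\tau)-2\lambda_1\tau}\,d\tau<e^{-2\lambda T}.
\end{equation}
We claim that $\|u(T)\|_s\le e^{-\lambda T}\|\phi\|_s$ for all small compatible $\phi$.

Otherwise there are counterexamples $\phi^\nu$ with $\varepsilon_\nu=\|\phi^\nu\|_s\to0$. Let $y$ be the limit given by Lemma \ref{limit}. It satisfies $B_1y=\cB y$ and $\|y(0)\|_s\le1$. Passing to the limit in \eqref{compat} gives $y(0)\in X_K$. By uniqueness, $y(t)=S_K(t)y(0)$. Now divide \eqref{damp} for $u^\nu$ by $\varepsilon_\nu^2$. The integral converges, so $\limsup\|u^\nu(T)\|_s^2/\varepsilon_\nu^2$ is at most the left side of \eqref{T}. This is a contradiction.

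The state $u(T)$ is again small and compatible. Repeating the claim gives a global solution, and \eqref{decay} holds with $c=C_Te^{\lambda T}$.
\end{proof}

Theorem \ref{design} and Proposition \ref{principle} prove part (i).

\subsection{No control gives a larger rate}

Suppose that, for some $\lambda,\delta,c$, every $\phi$ that is compatible at $(0,0)$ and has $\|\phi\|_s\le\delta$ admits a solution satisfying \eqref{decay}. We show that $\lambda\le\omega_s$.

Let $Y=\{\psi\in H^s:B_0\cA^j\psi=0\text{ for }j<s\}$, and let $\psi\in Y$ be real. By \eqref{onto} and the implicit function theorem, there are data $\phi^\varepsilon=\varepsilon\psi+o(\varepsilon)$ in $H^s$ that are compatible at $(0,0)$. Lemma \ref{limit} and a diagonal argument give $y$ on $[0,\infty)$ with
\begin{equation}\label{y}
y_t=\cA y,\quad B_0y=0,\quad y(0)=\psi,\quad \|y(t)\|_s\le ce^{-\lambda t}\|\psi\|_s .
\end{equation}

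\emph{Uncontrollable modes.} Let $z\ne0$ be a continuous form on $H^s$ that annihilates $(\mu-\cA)\cD$. It does not vanish on $Y$. Indeed, otherwise $z=\sum_{r\le j}c_rB_0\cA^r$ with $j<s$ and $c_j\neq0$. By \eqref{onto}, there is a polynomial $p$ with $B_0\cA^rp=0$ for $r\le j$ and $c_jB_0\cA^{j+1}p\ne0$. Then $z((\mu-\cA)p)\ne0$, which is impossible.

Choose a real $\psi\in Y$ with $z(\psi)\ne0$. The function $p=\int_0^te^{-\mu\tau}y(\tau)\,d\tau$ satisfies $(\mu-\cA)p=\psi-e^{-\mu t}y(t)$, so it belongs to $\cD$. Hence $z(y(t))=e^{\mu t}z(\psi)$, and \eqref{y} forces $\lambda\le-\re\mu$.

\emph{Sonic points.} Let $\Lambda_i(x_*)=0$ and $\alpha=\Lambda_i'(x_*)$. Take $\theta\in C_c^\infty(\R)$ with $\|\theta^{(s)}\|_{L^2}=1$, supported in $(0,1)$ if $x_*<1$ and in $(-1,0)$ if $x_*=1$. Let $\psi$ have $i$-th component $\eta^{s-1/2}\theta((x-x_*)/\eta)$, the other components being zero. For small $\eta$ we have $\psi\in Y$, and $\|\psi\|_s\to1$ as $\eta\to0$.

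Fix $T$. The function $v=\partial_x^sy+N\partial_x^{s-1}y$ satisfies \eqref{veq}. By \eqref{y}, the remainder there is bounded in $L^\infty((0,T)\times(0,1))$, uniformly in $\eta$. Let $X(t,\xi)$ be the flow of $\Lambda_i$. For $\xi\in\operatorname{supp}\psi$ and $t\le T$, it stays in $(0,1)$ and within $O(\eta)$ of $x_*$. Integrating along it, we find as $\eta\to0$
\begin{gather*}
v_i(T,X(T,\xi))=(1+o(1))e^{(f_{ii}(x_*)-s\alpha)T}v_i(0,\xi)+O(1),\\
\partial_\xi X(T,\xi)=(1+o(1))e^{\alpha T}.
\end{gather*}
The term $O(1)$ contributes $O(\eta^{1/2})$ to the $L^2$ norm over the image of $\operatorname{supp}\psi$. Therefore
\[
e^{(f_{ii}(x_*)-(s-1/2)\alpha)T}\le\liminf_{\eta\to0}\|v(T)\|_0\le Ce^{-\lambda T},
\]
with $C$ independent of $T$. Letting $T\to\infty$ gives $\lambda\le\sigma_s$. This proves part (ii). \qed

\begin{rem}\label{L2}
For $u_t-(x-\frac12)u_x=0$ with zero boundary values, the $L^2$ norm decays like $e^{-t/2}$, whereas $\sigma_s<0$.

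In the other direction, take $\Lambda=\operatorname{diag}(-1,x-\frac12)$, $f_{12}=0$ and $f_{11}=f_{21}=f_{22}=1$. Then $\Delta_0=1$, and $\Delta_1=-1$ by \eqref{Delta1} below, so $\omega_2=\frac12$. Every system \eqref{sys} with this linearization is thus stabilizable in $H^2$. The linearization is not stabilizable in $L^2$. Indeed, $e^{-t}u_1$ is a function of $t+x$. A bound $\|u(t)\|_0\le C\|\phi\|_0$ would therefore bound $u_1$ in $L^2(0,T)$ along the characteristics of the second family. The preceding computation, with $u_2$ in place of $v_i$, then shows that data concentrated at $x=\frac12$ are amplified by $e^{3T/2}$.
\end{rem}

\section{Proofs of Theorem \ref{explicit} and Corollary \ref{corSV}}\label{sec5}

Let $x_1<\dots<x_\nu$ be the sonic points. If $\nu=0$, the equation $(\mu-\cA)p=f$ can be solved with $p(0)=0$ for all $\mu$ and $f$, so $\omega_s=+\infty$. Assume from now on that $\nu\ge1$.

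The sonic points cut $(0,1)$ into open intervals $O_0,\dots,O_\nu$. Let $m_j$ be the number of negative speeds on $O_j$. Then $m_0=\ell$. The difference $m_{j-1}-m_j$ is $1$ if $x_j$ is accelerating and $-1$ otherwise. Fix disjoint intervals $I_j=[x_j^-,x_j^+]\subset(0,1)$ with $x_j$ in the interior of $I_j$, and put $x_0^+=0$. Let
\[
\cN_j(\mu)=\{p\in H^s(I_j)^n:\ \cA p=\mu p\}.
\]

\subsection{Structure of an uncontrollable mode}\label{sec51}

Let $z\ne0$ annihilate $(\mu-\cA)\cD$. If $P$ is a fundamental matrix of $\cA p=\mu p$ on $O_j$, then $(\mu-\cA)(P\theta)=\Lambda P\theta'$ for $\theta\in C_c^\infty(O_j)^n$. So $z\Lambda P$ is constant on $O_j$. Thus the row vector $\zeta=z\Lambda$ is a classical solution on each $O_j$ of
\begin{equation}\label{adj}
\zeta'=\zeta\Lambda^{-1}(\mu-\Sigma).
\end{equation}

For $f$ supported in $(x_\nu,1]$, we can solve $(\mu-\cA)p=f$ with $p=0$ to the left of the support. Hence $z$ vanishes on $(x_\nu,1]$.

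For $f$ supported in $[0,\xi]$ with $\xi<x_1$, solve $(\mu-\cA)p=f$ on $[0,x_1)$ with any initial value satisfying $B_0p=0$. Cutting $p$ off between $\xi$ and $x_1$ gives $z(f)=\zeta(\xi)p(\xi)$. So if $\zeta=0$ on $O_0$, then $z$ vanishes on $[0,x_1)$. The choice $f=0$ shows that
\begin{equation}\label{left}
\zeta(0)\in W_0^+:=\{\text{rows that annihilate }\ker(-Q,I)\},\qquad \dim W_0^+=n-m_0 .
\end{equation}
In the same way, extending an element of $\cN_j(\mu)$ slightly and cutting it off gives
\begin{equation}\label{jump}
\zeta(x_j^-)p(x_j^-)=\zeta(x_j^+)p(x_j^+)\qquad\text{for all }p\in\cN_j(\mu).
\end{equation}

There are now two possibilities.
\begin{enumerate}
\item[(A)] There are $0\le j_0<j_1\le\nu$ such that $\zeta\ne0$ on $O_{j_0},\dots,O_{j_1-1}$, while $\zeta=0$ on $O_{j_1}$ and, if $j_0\ge1$, on $O_{j_0-1}$.
\item[(B)] The form $z$ is supported at the sonic points.
\end{enumerate}

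In case (B), a cutoff shows that the part of $z$ at each sonic point also annihilates $(\mu-\cA)\cD$. So let $\Lambda_k(x_*)=0$, $\alpha=\Lambda_k'(x_*)$ and
\[
z(f)=\sum_{r=0}^jc_rf^{(r)}(x_*),\qquad c_j\ne0.
\]
Continuity on $H^s$ forces $j\le s-1$. Put $c_{-1}=c_{j+1}=0$. For smooth $p$, the coefficient of $p^{(r)}(x_*)$ in $z((\mu-\cA)p)$ vanishes exactly when, at $x_*$,
\begin{equation}\label{rec}
c_{r-1}\Lambda=c_r(\Sigma-r\Lambda'-\mu)+\sum_{l=r+1}^jc_l\Big(\tbinom lr\Sigma^{(l-r)}-\tbinom l{r-1}\Lambda^{(l-r+1)}\Big).
\end{equation}
By the equation for $r=j+1$, we can normalize $c_j$ to be the $k$-th coordinate row. The $k$-th component of the equation for $r=j$ then reads
\begin{equation}\label{muj}
\mu=f_{kk}(x_*)-j\alpha .
\end{equation}
For $r<j$, the $k$-th component determines $(c_r)_k$, whose coefficient is $(j-r)\alpha\ne0$. For $1\le r\le j$, the other components determine $(c_{r-1})_i$ for $i\ne k$. Only the components $i\ne k$ of the equation for $r=0$ remain.

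\emph{We define $\Delta_j\in\R^{n-1}$ to be these components of the right side of \eqref{rec} for $r=0$.} It equals $(f_{ki}^{(j)}(x_*))_{i\ne k}$ plus terms that do not involve these $n-1$ numbers. In particular, at $x_*$,
\begin{equation}\label{Delta1}
\begin{gathered}
\Delta_1=\Big(f_{ki}'+\sum_l\theta_lf_{li}-(f_{kk}-\alpha)\theta_i\Big)_{i\ne k},\\
\theta_i=\frac{f_{ki}}{\Lambda_i}\quad(i\ne k),\qquad \theta_k=-\frac1\alpha\Big(f_{kk}'+\sum_{i\ne k}\theta_if_{ik}\Big).
\end{gathered}
\end{equation}

Conversely, if $\Delta_j=0$, the form just constructed annihilates $(\mu-\cA)p$ for every $p\in\cD$. Indeed, near $x_*$ we have $p_i\in H^{s+1}$ for $i\ne k$. Also $\Lambda_kp_k^{(s)}$ is continuous, and it vanishes at $x_*$ because $p_k^{(s)}\in L^2$. So the computation above remains valid for such $p$. Hence the modes of type (B) are exactly the numbers \eqref{muj} with $0\le j<s$ and $\Delta_j=0$.

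\medskip
\noindent\emph{Proof of Theorem \ref{explicit}(iii).} Here $k=n$ and $\alpha>0$. Since $W_0^+=\{0\}$, case (A) cannot occur. The result follows from \eqref{muj}, because $j\alpha<(s-\frac12)\alpha$. \qed

\subsection{Solutions near a sonic point}

\begin{lemma}\label{local}
Let $\re\mu>-\sigma_s$.
\begin{enumerate}
\item[(a)] $\dim\cN_j(\mu)\ge n-m_{j-1}+m_j$. Outside a discrete set of $\mu$, the spaces $\cN_j(\mu)$ form a holomorphic vector bundle.
\item[(b)] Each of the maps $p\mapsto p(x_j^\pm)$ from $\cN_j(\mu)$ to $\C^n$ is injective if $x_j$ is accelerating, and onto if $x_j$ is decelerating.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider $\mu-\cA$ on $\{p\in H^s(I_j)^n:\cA p\in H^s(I_j)^n\}$. Its kernel $\cN_j(\mu)$ has finite dimension, since an element is determined by $(p(x_j^-),p(x_j^+))$. Apply Lemma \ref{resolvent} on $I_j$, with $Q=0$. By part (a) of that lemma, the operator is Fredholm throughout the half-plane. By parts (b) and (c), its index for large real $\mu$ is the number $(n-m_{j-1})+m_j$ of incoming components at the two ends. The index does not depend on $\mu$. Outside a discrete set the operator is onto, so its kernel depends holomorphically on $\mu$.

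(b) Let $\Lambda_k(x_j)=0$, $\alpha=\Lambda_k'(x_j)$ and $\gamma=(f_{kk}(x_j)-\re\mu)/\alpha$. Since $\re\mu>-\sigma_s$, we have $\gamma<s-\frac12$ if $\alpha>0$, and $\gamma>s-\frac12$ if $\alpha<0$.

An element $p$ of the kernel of either map vanishes on one side of $x_j$. We study it on the other side, in the variable $y=|x-x_j|$. Since $p\in H^s$, we have $p=O(y^{s-1/2})$. The nonsingular equations give $|p_i(y)|\le C\int_0^y|p_k|$ for $i\ne k$. Let $E\ne0$ solve $\Lambda_kE'=(f_{kk}-\mu)E$ on this side. Then $|E|$ is comparable to $y^\gamma$. For $\theta\ge0$, the $k$-th equation shows that
\begin{equation}\label{boot}
|p_k|\le C_*y^\theta\ \text{ on }(0,\eta)\quad\Longrightarrow\quad|(p_k/E)'|\le CC_*y^{\theta-\gamma}\ \text{ on }(0,\eta).
\end{equation}
Suppose that the bound on the left holds with some $\theta\ge\max(\gamma,0)$, and that $p_k/E\to0$ as $y\to0$. Integration gives $|p_k|\le C\eta C_*y^\theta$. For small $\eta$ the best constant $C_*$ is then zero, so $p=0$.

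If $\alpha>0$, this applies with $\theta=s-\frac12$ and proves injectivity.

Let $\alpha<0$. Integrating \eqref{boot} from $\eta$ improves any exponent $\theta<\gamma$ to $\min(\theta+\frac12,\gamma)$. After finitely many steps $p_k=O(y^\gamma)$, and then $p_k/E$ has a limit at $0$. By the preceding argument, this limit determines $p$. So the kernel has dimension at most one. As $\dim\cN_j(\mu)\ge n+1$, the map is onto.
\end{proof}

By \eqref{jump} and Lemma \ref{local}(b), $\zeta$ cannot vanish on just one side of a decelerating point. Thus, when $\re\mu>-\sigma_s$,
\begin{equation}\label{accel}
\text{in case (A), $x_{j_1}$ is accelerating, and so is $x_{j_0}$ if $j_0\ge1$.}
\end{equation}

\noindent\emph{Proof of Theorem \ref{explicit}(i).} By \eqref{accel}, case (A) is impossible for $\re\mu>-\sigma_s$. For $\alpha<0$, the numbers \eqref{muj} are less than $f_{kk}(x_*)-(s-\frac12)\alpha\le-\sigma_s$. \qed

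\subsection{Generic sources}

We prove Theorem \ref{explicit}(ii). The argument is the same in $C^s$ and in $C^\infty$. Since $\Lambda_1<0$, we have $n\ge2$ and $m_j\ge1$ for all $j$.

For an integer $r\ge1$, let $\mathcal O_r$ be the set of $\Sigma$ that have no uncontrollable mode in the compact set
\[
\Omega_r=\{\mu:\ |\mu|\le r,\ \re\mu\ge-\sigma_s+1/r\}.
\]
By Baire's theorem, it suffices to show that $\mathcal O_r$ is open and dense.

The space $\cD$ does not depend on $\Sigma$, and $\sigma_s$ depends continuously on $\Sigma$. By Lemma \ref{resolvent}(a), a point $\mu\in\Omega_r$ fails to be an uncontrollable mode exactly when $\mu-\cA:\cD\to H^s$ is onto. Surjectivity is stable under small perturbations, so $\mathcal O_r$ is open. We prove density in three steps.

\emph{Step 1: the perturbation.} A small polynomial change of $\Sigma$ makes all the vectors $\Delta_j$ nonzero at all sonic points. This excludes case (B). We then replace $\Sigma$ by
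\[
\Sigma+\sum_{j=0}^{\nu-1}\chi_j\tau_j,\qquad \chi_j\in C_c^\infty(x_j^+,x_{j+1}^-),\quad\chi_j\ge0,\quad\int\chi_j=1,
\]
where the $\tau_j$ are constant matrices. This changes neither $\sigma_s$, nor the $\Delta_j$, nor the spaces $\cN_j(\mu)$.

Let $\Omega$ be a bounded open neighborhood of $\Omega_r$ whose closure lies in $\{\re\mu>-\sigma_s\}$. The perturbed equation \eqref{adj} gives
\begin{equation}\label{match}
\zeta(x_{j+1}^-)=\zeta(x_j^+)\,T_j(\mu,\tau_j),
\end{equation}
where $T_j$ is holomorphic on $\C\times\C^{n\times n}$. As $\chi_j$ concentrates at a point, $\partial T_j/\partial\tau_j$ at $\tau_j=0$ tends to a map $\tau\mapsto P_1\tau P_2$ with invertible matrices $P_1,P_2$, uniformly on $\overline\Omega$. We can therefore fix the $\chi_j$ and a ball $\mathcal T$ about $0$ in $\C^{\nu n^2}$ so that every $\partial T_j/\partial\tau_j$ is invertible on $\Omega\times\mathcal T$.

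\emph{Step 2: counting unknowns.} Consider case (A) with given $j_0,j_1$. The values
\[
\xi=\big(\zeta(x_{j_0}^+),\ (\zeta(x_j^-),\zeta(x_j^+))_{j_0<j<j_1},\ \zeta(x_{j_1}^-)\big)
\]
lie in a vector space $W(\mu)$, defined by \eqref{left} and \eqref{jump}, which does not depend on $\tau$. By Lemma \ref{local} and \eqref{accel}, its factors have the following dimensions.
\begin{itemize}
\item The first has dimension $n-m_0$ if $j_0=0$, and at most $1\le n-m_{j_0}$ otherwise.
\item The factor at $x_j$, for $j_0<j<j_1$, has dimension $2n-\dim\cN_j(\mu)\le n+m_{j-1}-m_j$.
\item The last has dimension at most $1=m_{j_1-1}-m_{j_1}$.
\end{itemize}
The sum telescopes:
\begin{equation}\label{count}
\dim W(\mu)\le n(j_1-j_0)-m_{j_1}\le n(j_1-j_0)-1 .
\end{equation}
Outside a finite subset of $\Omega$, the spaces $W(\mu)$ form a holomorphic vector bundle. Let $\mathcal M$ be the complement of this subset in $\Omega$, or one of the exceptional points.

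\emph{Step 3: counting equations.} Consider the triples $(\mu,[\xi],\tau)$ such that $\mu\in\mathcal M$, $[\xi]$ is a line in $W(\mu)$, $\tau\in\mathcal T$, and the entries $\zeta(x_j^+)$, $j_0\le j<j_1$, are all nonzero. By \eqref{count}, they form a complex manifold of dimension at most $n(j_1-j_0)-1+\dim\mathcal T$.

On this manifold, \eqref{match} imposes $n(j_1-j_0)$ equations. By Step 1, their differentials with respect to $\tau$ are independent. The solutions thus form a complex manifold of dimension less than $\dim\mathcal T$.

A holomorphic image of such a manifold lies in a countable union of local complex submanifolds of $\mathcal T$ of positive codimension. This follows from the constant rank theorem, by induction on the dimension. Each of these submanifolds lies locally in the zero set of a nonzero holomorphic function, so it meets $\R^{\nu n^2}$ in a null set. We apply this to the projection onto $\tau$.

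There are finitely many choices of $j_0$, $j_1$ and $\mathcal M$. Hence, for almost every real $\tau\in\mathcal T$, case (A) occurs for no $\mu\in\Omega$. So $\mathcal O_r$ is dense. \qed

\subsection{The Saint-Venant system}

Let $\mathsf c=\sqrt{g\mathsf H}$, $\mathsf R_1=\mathsf V-2\mathsf c$ and $\mathsf R_2=\mathsf V+2\mathsf c$. If $\mathsf S$ denotes the source in \eqref{SV}, then
\[
\partial_t\mathsf R_1+\tfrac14(3\mathsf R_1+\mathsf R_2)\partial_x\mathsf R_1=\mathsf S,\qquad
\partial_t\mathsf R_2+\tfrac14(\mathsf R_1+3\mathsf R_2)\partial_x\mathsf R_2=\mathsf S.
\]
For $u=\mathsf R-\mathsf R^*$ we are in case (iii) of Theorem \ref{explicit}, with $n=\ell=2$ and $m=1$. From now on all quantities refer to the steady state. We have
\[
f_{ii}=\frac{\partial\mathsf S}{\partial\mathsf R_i}-\frac34\mathsf R_i',\qquad f_{ij}=\frac{\partial\mathsf S}{\partial\mathsf R_j}-\frac14\mathsf R_i'\quad(i\ne j).
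\]
The product $\mathsf c^2\mathsf V$ is constant, and $\mathsf V=-\mathsf c$ at $x_*$. At that point, therefore,
\[
\mathsf V'=2\mathsf c',\quad \mathsf V''=2\mathsf c''-\frac{6(\mathsf c')^2}{\mathsf c},\quad \alpha=3\mathsf c',\quad \mathsf R_1'=0,\quad \mathsf R_2'=\frac{4\alpha}3,\quad \Lambda_1=-2\mathsf c .
\]
With $\alpha_f=3gC_f/(2\mathsf c)\ge0$, we find $f_{22}=-(\alpha+\alpha_f)$ and $\Delta_0=f_{21}=-(\alpha+\alpha_f)/3\ne0$. Hence $\omega_2=\frac52\alpha+\alpha_f$ if $\Delta_1\ne0$, and $\omega_2=2\alpha+\alpha_f$ otherwise.

Let $C_f=0$. Differentiating $\Lambda_2\mathsf R_2'=-g\mathsf Z'$ at $x_*$ gives $\frac43\alpha^2=-g\mathsf Z''(x_*)$. In \eqref{Delta1} we have $f_{11}=f_{12}=0$, $\theta_1=\alpha/(6\mathsf c)$ and $\theta_2=3\mathsf R_2''/(4\alpha)$. Since $\mathsf R_2''=2\mathsf V''+2\alpha^2/(3\mathsf c)$,
\[
\Delta_1=\frac{\alpha^2}{3\mathsf c}-\frac{\mathsf R_2''}{2}=-\mathsf V''(x_*).
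\]
This proves Corollary \ref{corSV}. \qed

\appendix
\section{Scalar Transport with a Speed of Variable Sign}

\begin{lemma}\label{transport}
Let $a$ be Lipschitz on $[0,T]\times[0,1]$. On each of the sides $x=0$ and $x=1$, assume that $a$ either has no zero or vanishes identically. Let $w\in L^\infty(0,T;L^2)$ satisfy $w_t+(aw)_x=f\in L^2$.

Then $w\in C([0,T];L^2)$ and $aw\in C([0,1];L^2(0,T))$, and $aw$ vanishes on any side where $a$ does. Along almost every characteristic, $\dot w=f-a_xw$. For $\pi\in C^1([0,1])$,
\begin{equation}\label{energy}
\frac d{dt}\int_0^1\pi w^2\,dx=-\big[\pi aw^2\big]_0^1+\int_0^1\big((\pi'a-\pi a_x)w^2+2\pi wf\big)\,dx .
\end{equation}

Conversely, given $f$ and $L^2$ values at $t=0$ and on the inflow sides, there is exactly one such $w$. If $T\|a\|_{L^\infty}<1$, its outflow values do not depend on the inflow values.
\end{lemma}

\begin{proof}
Extend $a$ to a Lipschitz function on $[0,T]\times\R$. Its flow is a bi-Lipschitz change of variables, in which the equation becomes $\dot w=\tilde f:=f-a_xw$. By the assumption on the sides, a characteristic stays in the open rectangle during a single time interval. This interval starts at $t=0$, or transversally on an inflow side.

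So $w$ is determined by $f$ and by its initial and inflow values, and these are in $L^2$ when $w\in L^\infty(0,T;L^2)$. Solving the ordinary differential equation gives existence. If $T\|a\|_{L^\infty}<1$, no characteristic joins the two sides, which gives the last assertion.

Now approximate $\tilde f$, the initial values and the inflow values in $L^2$ by smooth functions with compact support. The corresponding solutions of $w_t+aw_x=\tilde f$ are Lipschitz. They satisfy \eqref{energy}, with $f=\tilde f+a_xw$, and
\[
(aw^2)_t+(a^2w^2)_x=(a_t+2aa_x)w^2+2aw\tilde f .
\]
Apply these identities to differences. The first shows that the approximations converge in $C([0,T];L^2)$, and that their outflow values converge in $L^2$. The second, integrated over $(0,T)\times(0,x)$, shows that $aw$ converges in $C([0,1];L^2(0,T))$. The limit is the given $w$, by the formula along characteristics. The remaining assertions pass to the limit.
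\end{proof}

\section{Well-Posedness of the Closed Loop}

\begin{thm}\label{wp}
Let $K\in L^2$. There are $T_0,\rho_0,C_0>0$ with the following property. Suppose that $\phi\in H^s$ and $d\in H^s(0,T_0)^m$ satisfy \eqref{compat}, and that
\[
r:=\|\phi\|_s+\|d^{(s)}\|_{L^2(0,T_0)}\le\rho_0 .
\]
Then \eqref{sys}, \eqref{bc0}--\eqref{ic}, \eqref{control} has a solution on $[0,T_0]$ with $\|u(t)\|_s\le C_0r$. Two $C^1$ solutions with the same data coincide as long as one of them is small in $L^\infty$.
\end{thm}

\begin{proof}
\emph{Existence.} Let $\mathcal K$ be the set of functions $v$ on $[0,T_0]\times[0,1]$ with
\[
\sup_t\|v(t)\|_s\le C_0r,\qquad \|v_t\|_{L^\infty(0,T_0;H^{s-1})}\le1 .
\]
It is convex and compact in $C([0,T_0];C^{s-1})$. We keep $C_0\rho_0$ below a fixed small number, so the constants $C$ below do not depend on $C_0$, $r$ or $T_0\le1$.

For $v\in\mathcal K$, write $A=A(x,v)$ and consider the linear problem
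\begin{equation}\label{frozen}
\begin{aligned}
&q_t+(Aq)_x=-\partial_x\big(\Phi(x,Jv)\big),\qquad q(0)=\phi^{(s)},\\
&b'(v)(-A)^sq+\Theta(Jv)=0\quad\text{at }x=0,\\
&B_1\big((-A)^sq+\Psi_s(x,Jv)\big)=\cB U_s[v]+d^{(s)}.
\end{aligned}
\end{equation}
In the variable $w=L(x,v)q$, this is a diagonal system with Lipschitz speeds and a bounded coupling of order zero. As in \S\ref{sec3}, the boundary conditions express $w_{\rm in}$ as a bounded matrix times $w_{\rm out}$, plus given data. These data and the source have $L^2$ norm at most $C(r+\sqrt{T_0}\,C_0r)$.

Take $T_0$ so small that no characteristic joins the two sides. If the coupling term is regarded as given, Lemma \ref{transport} determines first $w_{\rm out}$, then $w_{\rm in}$, and then $w$. By \eqref{energy}, the resulting map is a contraction of $C([0,T_0];L^2)$ for small $T_0$. So \eqref{frozen} has a unique solution, and
\[
\sup_t\|q(t)\|_0+\sum_{e=0,1}\|(Aq)(\cdot,e)\|_{L^2}\le C\big(r+\sqrt{T_0}\,C_0r\big).
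\]

Let $\mathcal P$ be the $L^2$ projection onto polynomials of degree less than $s$. Define $u$ by
\[
\partial_x^su=q,\qquad \mathcal Pu(t)=\mathcal P\phi+\int_0^t\mathcal P\big(F(x,v)-A(x,v)v_x\big)\,d\tau .
\]
The map $(\partial_x^s,\mathcal P)$ is an isomorphism from $H^s$ onto $L^2\times\operatorname{ran}\mathcal P$, and from $H^{s-1}$ onto $H^{-1}\times\operatorname{ran}\mathcal P$. Hence $u\in C([0,T_0];H^s)$, $u(0)=\phi$, and
\[
\|u(t)\|_s\le C\big(r+\sqrt{T_0}\,C_0r\big),\qquad \|u_t(t)\|_{s-1}\le C(1+C_0)r .
\]
Choosing $C_0$ large, then $T_0$ small, and then $\rho_0$ small, we obtain $u\in\mathcal K$.

The map $v\mapsto u$ is continuous. Indeed, let $v^\nu\to v$ in $\mathcal K$. The coefficients of \eqref{frozen} converge uniformly, and its source and boundary data converge weakly in $L^2$. Any weak limit of the $q^\nu$ and of their boundary fluxes therefore solves \eqref{frozen} for $v$. Uniqueness for \eqref{frozen} and compactness of $\mathcal K$ give $u^\nu\to u$.

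Schauder's theorem provides a fixed point $u$. By \eqref{Phi}, the function $u_t+Au_x-F$ is annihilated by both $\partial_x^s$ and $\mathcal P$, so \eqref{sys} holds. By \eqref{bdiff} and \eqref{frozen}, the functions $b(u(t,0))$ and $B_1u-\cB u-d$ have zero $s$-th derivative. Their derivatives of lower order vanish at $t=0$ by \eqref{compat}. So both boundary conditions hold.

\emph{Uniqueness.} By continuity, it suffices to compare two $C^1$ solutions $u,\tilde u$ that are both small in $L^\infty$. The function $y=L(x,u)(u-\tilde u)$ satisfies
\[
\partial_ty_i+a_i\partial_xy_i=O(|y|)
\]
on the closed rectangle. At each endpoint, let $y_{\rm c}$ be the component with zero speed, if there is one. It satisfies $|\partial_ty_{\rm c}|\le C|y|$ there. The boundary conditions give
\begin{align*}
x=0:&\quad |y_{\rm in}|\le C(|y_{\rm out}|+|y_{\rm c}|),\\
x=1:&\quad |y_{\rm in}|\le C|u|(|y_{\rm out}|+|y_{\rm c}|)+C\|y\|_0 .
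\end{align*}
With $\beta_i$ as in \eqref{V} and $\beta$ large, put
\[
\mathcal E=\sum_i\beta_i\int_0^1y_i^2\,dx+|y_{\rm c}(t,0)|^2+|y_{\rm c}(t,1)|^2 .
\]
By Young's inequality, the outgoing fluxes absorb all terms of $\dot{\mathcal E}$ that contain $y_{\rm out}$. Hence $\dot{\mathcal E}\le C\mathcal E$. Since $\mathcal E(0)=0$, we conclude that $u=\tilde u$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AVKK} G.~A. de Andrade, R. Vazquez, I. Karafyllis and M. Krstic, Backstepping control of a hyperbolic PDE system with zero characteristic speed states, arXiv:2211.14290.

\bibitem{CBA} J.-M. Coron, G. Bastin and B. d'Andr\'ea-Novel, Dissipative boundary conditions for one-dimensional nonlinear hyperbolic systems, \emph{SIAM J. Control Optim.} 47 (2008).

\bibitem{CGW} J.-M. Coron, O. Glass and Z. Wang, Exact boundary controllability for 1-D quasilinear hyperbolic systems with a vanishing characteristic speed, \emph{SIAM J. Control Optim.} 48 (2009/10), 3105--3122.

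\bibitem{CHO} J.-M. Coron, L. Hu and G. Olive, Finite-time boundary stabilization of general linear hyperbolic balance laws via Fredholm backstepping transformation, \emph{Automatica} 84 (2017).

\bibitem{CN} J.-M. Coron and H.-M. Nguyen, Finite-time stabilization in optimal time of homogeneous quasilinear hyperbolic systems in one dimensional space, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020), article 119.

\bibitem{CVKB} J.-M. Coron, R. Vazquez, M. Krstic and G. Bastin, Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping, \emph{SIAM J. Control Optim.} 51 (2013).

\bibitem{DR} V. Duch\^ene and L.~M. Rodrigues, Stability and instability in scalar balance laws: fronts and periodic waves, \emph{Anal. PDE} 15 (2022).

\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.

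\bibitem{FR} G. Faye and L.~M. Rodrigues, Exponential asymptotic stability of Riemann shocks of hyperbolic systems of balance laws, arXiv:2207.12686.

\bibitem{Gugat} M. Gugat, Boundary controllability between sub- and supercritical flow, \emph{SIAM J. Control Optim.} 42 (2003), 1056--1070.

\bibitem{HO} L. Hu and G. Olive, Control of 1D first-order linear hyperbolic systems: a brief survey, arXiv:2610.00139.

\bibitem{HVDK} L. Hu, R. Vazquez, F. Di Meglio and M. Krstic, Boundary exponential stabilization of 1-D inhomogeneous quasilinear hyperbolic systems, arXiv:1512.03539; \emph{SIAM J. Control Optim.} 57 (2019).

\bibitem{JNRYZ} M.~A. Johnson, P. Noble, L.~M. Rodrigues, Z. Yang and K. Zumbrun, Spectral stability of inviscid roll waves, \emph{Comm. Math. Phys.} 367 (2019).

\bibitem{Li} T.-T. Li, \emph{Global Classical Solutions for Quasilinear Hyperbolic Systems}, Masson and Wiley, 1994.

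\bibitem{OS} M. Ohnawa and M. Suzuki, Asymptotic stability of transonic steady nozzle flows, arXiv:2610.33951.

\bibitem{RZ} L.~M. Rodrigues and K. Zumbrun, Linear damping estimates for periodic roll wave solutions of the inviscid Saint-Venant equations and related systems of hyperbolic balance laws, arXiv preprint.

\bibitem{Tri} R. Triggiani, On the stabilizability problem in Banach space, \emph{J. Math. Anal. Appl.} 52 (1975).

\bibitem{WY} Z. Wang and W. Yang, Backstepping stabilization of a hyperbolic system with a zero characteristic speed, arXiv:2610.10835.

\bibitem{Yong} W.-A. Yong, Boundary stabilization of hyperbolic balance laws with characteristic boundaries, \emph{Automatica} 101 (2019), 252--257.

\end{thebibliography}
\end{document}
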